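# Sharp Variational Gaps for Implicit Generative Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An implicit generative prior writes the $D$ weights of a network as a function of an $r$-dimensional Gaussian variable. Variational inference then fits a Gaussian in the latent space, so a single generator must carry both the prior and the posterior. We ask how much evidence this loses when the prior on the weights is prescribed and the generator is otherwise free. The optimal loss is given by a one-dimensional rearrangement formula. In well-conditioned linear models with $D\sim n^u$, $0<u<1$, it is asymptotic to $C_r(D/2)^{1-2r}$ with an explicit constant. Thus it decreases with the number of weights, and each latent coordinate gains two powers of $D$. The optimal latent variances converge to zero and to the interior Gauss–Lobatto nodes. For a singular model with learning coefficient $\lambda$, the loss for the population likelihood converges to a constant below $1/(12\lambda)$, whatever the multiplicity. This constant vanishes exactly when $2\lambda\in\{1,\dots,r\}$.

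*Key words*: evidence lower bound; Gaussian quadrature; latent dimension; rearrangement; singular models

## 1 Introduction

Liu and Wang (2024) proposed to specify the prior of a Bayesian neural network through a generator, $w=G(z)$, with $z$ a Gaussian vector of small dimension $r$. They maximize the evidence lower bound (ELBO) jointly over $G$ and a mean-field Gaussian $q$ for $z$, and report $G_\#q$ as the posterior. They motivate a small $r$ by supposing that the weights lie near a low-dimensional manifold.

The generator has two jobs in this scheme. It selects a prior, and it selects the coordinates in which the posterior is approximated by a Gaussian. The first job degenerates if left unconstrained, since a point mass at the maximum likelihood estimate is optimal (see Loaiza-Ganem et al., 2025). We study the second. *Among all generators that produce a given prior, how close can the ELBO come to the log evidence, and how does this depend on $r$?* One might expect that $r$ must be comparable to $D$ unless the manifold hypothesis holds. In the models studied here, one coordinate is already nearly enough.

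Gorinova et al. (2020) optimize the ELBO over a parametric family of model-preserving reparameterizations, and Xu (2026) studies how evidence bounds vary between equivalent programs. The closest theory concerns singular models, whose log evidence contains the terms $-\lambda\log n+(m-1)\log\log n$ (Watanabe, 2009). Bhattacharya et al. (2020) show that mean-field inference in resolved coordinates recovers the first term, but their bound misses the second. Wei and Lau (2023) obtain a bounded gap for the population likelihood when $m=1$, using $D$ generalized gamma coordinates and a resolution map. We obtain the exact limiting gap for every $m$ with as little as one Gaussian coordinate, although our maps are much less regular than theirs.

Several of our tools have precedents. Sorting the prior by likelihood is the basis of nested sampling (Skilling, 2006). Converting one pair of distributions into another by a common map is studied in information theory (Buscemi et al., 2019). There, matching the variance of the log-likelihood ratio as well as its mean is known to suppress the error (Korzekwa et al., 2019; Lipka-Bartosik et al., 2023). Moment matching for Gaussian quadratic forms appears in Lindsay et al. (2000). Bailey and Telgarsky (2018) show that ReLU generators can raise dimension by filling space.

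We make three contributions.

- We give an exact formula for the optimal gap under any prior and bounded positive likelihood. For continuous likelihoods, ReLU generators have the same limiting value.
- For Gaussian linear models, including overparameterized ones, we prove matching upper and lower bounds with the sharp constant for every fixed $r$. We also identify the optimal latent variances.
- For regular and singular models, we show that the large-sample gap depends only on $r$ and $\lambda$. We determine when it vanishes and how fast it decays in $\lambda$.

Section 2 defines the gap and Section 3 describes the optimal construction. Section 4 states the theorems, Section 5 evaluates the constants, and Section 6 discusses limitations. Assumptions and proofs are in the Appendix.

## 2 Generators with a Prescribed Prior

Let $\pi$ be a prior on $\mathbb R^D$ and let the likelihood $L$ be measurable, positive and bounded. Write $Z=\int L\,d\pi$ for the evidence and $p=L\pi/Z$ for the posterior. Let $\pi_0=N(0,I_r)$, and let $\mathcal Q$ consist of the distributions $q=\bigotimes_{j\le r}N(m_j,\varrho_j^2)$. The objective of Liu and Wang (2024) is
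$$\mathcal L(q,G)=E_q\log L(G(z))-\mathrm{KL}(q\|\pi_0).$$
If $G_\#\pi_0=\pi$, the latent posterior is $p_G=(L\circ G)\pi_0/Z$, and data processing gives
$$\log Z-\mathcal L(q,G)=\mathrm{KL}(q\|p_G)\ge \mathrm{KL}(G_\#q\|p).\tag{1}$$
We study the optimal gap
$$\Delta_r=\inf\{\log Z-\mathcal L(q,G):\ q\in\mathcal Q,\ G\text{ Borel},\ G_\#\pi_0=\pi\}.$$
Maximizing the ELBO over all generators whose priors lie in a given class amounts to maximizing $\log Z-\Delta_r$ over that class. So $\Delta_r$ is exactly the distortion that the latent Gaussian family introduces into empirical Bayes. By (1), it also bounds the error of the reported posterior on all $D$ weights. Allowing a full covariance matrix in $q$ changes nothing, because $\pi_0$ is rotation invariant.

We call $X=-\log(dp/d\pi)$ and $Y=-\log(dq/d\pi_0)$ the *energies* of $p$ and $q$.

## 3 The Construction

Consider the linear model
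$$\pi=N(0,I_D),\qquad L(w)=\exp(-\|\mathbf y-\Phi w\|^2/2),$$
which covers Bayesian last layers and linearized networks. The posterior is $N(\mu,\Sigma)$. Let $1-\alpha_i$ be the eigenvalues of $\Sigma$, and let $\mu_i$ be the coordinates of $\mu$ in an eigenbasis. Define a measure on $[0,1)$ by
$$\tau(ds)=\sum_{i=1}^D\Big\{\frac{\mu_i^2}{2}\,\delta_{\alpha_i}(ds)+\frac{s}{2(1-s)}\mathbf 1_{[0,\alpha_i]}(s)\,ds\Big\}.\tag{2}$$
Its mass is $\mathrm{KL}(p\|\pi)$, and $v=2\int(1-s)\,d\tau$ is the posterior variance of $\log L$. Put
$$h_r=\min\Big\{\int P^2d\tau:\ P\text{ monic of degree }r\Big\}.\tag{3}$$
The minimizer $P_r$ is the $r$th orthogonal polynomial of $\tau$.

The construction has two steps.

1. Choose $q$ so that $Y$ under $q$ has the same first $2r$ cumulants as $X$ under $p$. Up to a small correction, $1-\varrho_j^2$ and $m_j^2/2$ are the nodes and weights of the $r$-point Gauss rule for $\tau$.
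2. Sort the latent space by $Y$ and the weight space by $X$. Let $G$ map each thin latent shell onto the weight shell occupying the same range of prior quantiles.

## 4 Theoretical Analysis

### 4.1 An exact formula

Let $x^*$ be the quantile function of $X$ under $\pi$, and $y_q^*$ that of $Y$ under $\pi_0$.

**Theorem 4.1.**

1. *For each $q\in\mathcal Q$,*
$$\inf_{G_\#\pi_0=\pi}\{\log Z-\mathcal L(q,G)\}=\int_0^1\{x^*(u)-y_q^*(u)\}\,e^{-y_q^*(u)}\,du.\tag{4}$$
2. *If $L$ is continuous and $d_P$ is the Prokhorov distance, then*
$$\lim_{\varepsilon\downarrow0}\ \sup\{\mathcal L(q,G):\ q\in\mathcal Q,\ G\text{ a ReLU network},\ d_P(G_\#\pi_0,\pi)<\varepsilon\}=\log Z-\Delta_r.$$

The geometry of the weight space enters (4) only through the prior law of the likelihood. Part 2 is needed because, for $r<D$, a network cannot produce a prior with a density exactly. Formula (4) is also unchanged if the generator receives extra noise coordinates on which $q$ equals the prior. Hence $r$ can be read as the number of coordinates that are fitted.

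### 4.2 Linear models

From now on $r$ is fixed. Assumption 1 of the Appendix requires that $v\to\infty$, that the data inform at least order $v$ directions, and that $\Sigma^{-1}$ is polynomially bounded in $v$. It does not restrict $D/n$.

**Theorem 4.2.** *Under Assumption 1,*
$$\Delta_r\sim\frac{(2r+1)!}{2}\,\frac{h_r^2}{v^{2r+1}}\asymp v^{1-2r}.$$
*If $(q,G)$ has $G_\#\pi_0=\pi$ and gap $(1+o(1))\Delta_r$, the ordered numbers $1-\varrho_j^2$ differ by $o(1)$ from the ordered zeros of $P_r$.*

Let $R_{r-1}$ be the monic orthogonal polynomial of degree $r-1$ for the weight $s(1-s)$ on $[0,1]$. Its zeros are symmetric about $1/2$ and are the interior nodes of the $(r+1)$-point Gauss–Lobatto rule. The norm formula for Jacobi polynomials (Gautschi, 2004) gives
$$\gamma_r:=\int_0^1R_{r-1}^2\,s(1-s)\,ds=\frac{(r-1)!\,(r!)^2\,(r+1)!}{(2r)!\,(2r+1)!}.$$
Set $C_r=(2r+1)!\,\gamma_r^2/2$. The next result uses the growth regime for $D$ assumed by Liu and Wang (2024).

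**Corollary 4.1.** *Suppose $D\sim n^u$ with $0<u<1$, all eigenvalues of $\Phi^{\mathrm T}\Phi$ are of order $n$, and $\|\mu\|^2=o(nD)$. Then*
$$\Delta_r\sim C_r(D/2)^{1-2r}.$$
*Asymptotically optimal latent variances converge to $0$ and the zeros of $R_{r-1}$.*

By (1) and Pinsker's inequality, the reported posterior can therefore be within $O(D^{1/2-r})$ of the true one in total variation.

### 4.3 Regular and singular models

Now fix the model and let $n\to\infty$. Assumption 2 says that the prior mass of the set where the log-likelihood is within $x$ of its maximum is asymptotically proportional to $x^\lambda$. It covers the empirical likelihood of a regular model, with $\lambda=D/2$. It also covers the population likelihood of an analytic singular model, with $\lambda$ the learning coefficient.

**Theorem 4.3.** *Under Assumption 2, $\Delta_r$ converges to a limit $\bar\Delta_r(\lambda)$ that depends only on $r$ and $\lambda$. Moreover:*

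1. *$\bar\Delta_r(\lambda)<1/(12\lambda)$ for all $\lambda>0$ and $r\ge1$.*
2. *$\bar\Delta_r(\lambda)=0$ if and only if $2\lambda\in\{1,\dots,r\}$.*
3. *$\bar\Delta_r(\lambda)\sim C_r\lambda^{1-2r}$ as $\lambda\to\infty$.*

A vanishing gap thus requires $2\lambda$ latent coordinates, and no finite number suffices when $2\lambda$ is not an integer. For large $\lambda$, however, a single coordinate is nearly exact.

## 5 Numerical Values

The table evaluates the formulas of Corollary 4.1.

| $r$ | $C_r$ | Leading term of $\Delta_r$ | Limiting latent variances |
|---|---|---|---|
| 1 | $1/12$ | $1/(6D)$ | $0$ |
| 2 | $1/240$ | $1/(30D^3)$ | $0,\ 1/2$ |
| 3 | $1/1750$ | $16/(875D^5)$ | $0,\ (1\pm1/\sqrt5)/2$ |
| 4 | $1/6860$ | $32/(1715D^7)$ | $0,\ 1/2,\ (1\pm\sqrt{3/7})/2$ |

As a singular example, take the network $\theta_1\tanh(\theta_2x)$ with zero true function, studied by Bhattacharya et al. (2020). It has $\lambda=1/2$ and $m=2$, so their bound leaves a gap of order $\log\log n$. By Theorem 4.3, the optimal gap with $r=1$ tends to zero.

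## 6 Conclusion

In the models considered, a small latent dimension costs little evidence even when the prior and posterior have full dimension. The cost is the error of a quadrature rule applied to the energy.

Our optimal generators depend on the data, as in the original method, and may be very irregular. We do not bound their size or Jacobian, and we do not claim that gradient ascent finds them. Our lower bounds concern the ELBO gap, which can exceed the divergence in weight space. For singular models, the empirical likelihood has additional fluctuations that we have not treated.

# Appendix

## A Assumptions for Theoretical Analysis

**Assumption 1.** Along a sequence of linear models, $v\to\infty$. For fixed $c\in(0,1)$ and $C>0$, at least $cv$ of the $\alpha_i$ are at least $c$, and $\min_i(1-\alpha_i)\ge v^{-C}$.

**Assumption 2.** Up to a constant factor, $L=e^{-K_n}$ with $K_n\ge0$. There are $c_n\to0$ and $C<\infty$ such that the $c_nt$-quantile $k_n(t)$ of $K_n$ under $\pi$, defined for $0<t<1/c_n$, satisfies
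$$k_n(t)\to t^{1/\lambda}\ \text{ for each }t>0,\qquad C^{-1}t^{1/C}-C\le k_n(t)\le C(1+t)^C.$$

We record two cases of Assumption 2. In both, $\pi$ has a smooth positive density on a compact semianalytic set.

*Singular models.* Let $K_n=nK$, where $K\ge0$ is analytic, has a zero, and is not identically zero. Then $\pi(K\le t)\sim ct^\lambda\{\log(1/t)\}^{m-1}$ as $t\downarrow0$ (Watanabe, 2009, Chapter 7). The quantile function of $K$ is therefore bounded and regularly varying at zero with index $1/\lambda$. Potter's bounds (Bingham et al., 1987, Theorem 1.5.6) give Assumption 2 with $c_n=\pi(K\le1/n)$.

*Regular models.* Suppose $-n^{-1}\log L$ converges in $C^2$ to a function with a unique, interior, nondegenerate minimum. Let $K_n=\log L(\hat w)-\log L$, where $\hat w$ maximizes $L$. Then $K_n\asymp n\|w-\hat w\|^2$, and $K_n(\hat w+h/\sqrt n)$ converges to a positive definite quadratic form. Assumption 2 follows with $\lambda=D/2$ and $c_n\propto n^{-D/2}$.

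## B Overview of the Proof

Constants $c,C$ may change from line to line. The $\xi_j$ are independent standard normals, and $\|P\|$ is the largest absolute coefficient of a polynomial $P$. Let $\sigma_a$ be the measure $|s|\,ds$ on the interval between $0$ and $a$.

A variable $X$ has *type* $(\kappa_1,\nu)$ if
$$\Psi(\zeta):=\log Ee^{\zeta X}=\kappa_1\zeta+\frac{\zeta^2}{2}\int\frac{\nu(ds)}{1-s\zeta}\tag{5}$$
whenever $s\operatorname{Re}\zeta<1$ on the support of $\nu$. Its cumulants are $\kappa_k=\frac{k!}{2}\int s^{k-2}d\nu$ for $k\ge2$. We put $\tau=\nu/\{2(1-s)\}$.

An *$r$-form* with *nodes* $a_j\le1$ is a variable
$$Y=\kappa_1+\sum_{j\le r}\Big\{\frac{a_j}{2}(\xi_j^2-1)+\sqrt{b_j}\,\xi_j\Big\},\qquad b_j\ge0.$$
A Gaussian integral shows that it has type $\big(\kappa_1,\sum_j(b_j\delta_{a_j}+\sigma_{a_j})\big)$. Substituting $z_j=m_j+\varrho_j\xi_j$ shows that, under $q$, the energy of $q$ has the law of an $r$-form with
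$$a_j=1-\varrho_j^2,\qquad b_j=m_j^2\varrho_j^2,\qquad \kappa_1=-\mathrm{KL}(q\|\pi_0)=-\tau(\mathbb R).\tag{6}$$
The same calculation for $p$ yields (2).

We treat two settings together.

- **Linear.** $X$ is the energy of $p$, distributed under $p$, and Assumption 1 holds. The admissible $Y$ are the energies of $q\ne\pi_0$, distributed under $q$. The choice $q=\pi_0$ has gap $\mathrm{KL}(\pi\|p)\to\infty$ and can be ignored.
- **Gamma.** $X=\log\Gamma(\lambda+1)+\mathrm{Gamma}(\lambda,1)$, so $\nu=2\lambda\sigma_1$ and $v=\lambda$. The admissible $Y$ are the $r$-forms with $a_1=1$ and arbitrary mean.

Primes mark quantities belonging to $Y$. Define
$$V_X(x)=E[e^X\mathbf 1\{X\le x\}],\qquad T=V_X^{-1}\circ V_Y,\qquad \operatorname{gap}(Y)=E[T(Y)-Y].$$
In the linear setting $V_X$ and $V_Y$ are the distribution functions of the energies under the priors. Hence $\operatorname{gap}(Y)$ equals (4). In the gamma setting $V_X(\infty)=V_Y(\infty)=\infty$, and
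$$T(y)=\log\Gamma(\lambda+1)+V_Y(y)^{1/\lambda}.$$

In both settings $\nu$ lives on $[0,1]$, has mass $v$, and dominates $cv\sigma_c$. Equivalence of norms on polynomials gives
$$2\int P^2d\tau\ge\int P^2d\nu\ge cv\|P\|^2\qquad(\deg P\le r).\tag{7}$$
Define $h_r$ by (3) in both settings. Testing with $s^{r-1}(s-1)$ gives $h_r\le v/2$, so $h_r\asymp v$. In the gamma setting a finite integral forces $P(1)=0$. Therefore $P_r=(s-1)R_{r-1}$ and $h_r=\lambda\gamma_r$.

Put $\epsilon=v^{1/2-r}$. The main argument, for $v\to\infty$, has three steps.

1. A gap of order $\epsilon^2$ forces bounded nodes and nearly matched cumulants, which gives the lower bound (Proposition 1).
2. A corrected quadrature rule matches $2r$ cumulants exactly (Proposition 2).
3. For that choice, the gap is determined by the cumulant of order $2r+1$ (Proposition 3).

## C Proofs of the Main Results

### C.1 Proof of Theorem 4.1

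*Part 1.* Choose $U$, uniform under $\pi_0$, with $Y=y_q^*(U)$. If $q\neq\pi_0$, then $Y$ has a continuous law and $U$ is its probability transform. If $q=\pi_0$, any uniform variable will do. The Neyman–Pearson lemma gives $q(A)\le q(U\le\pi_0(A))$ for every Borel set $A$. So if $G_\#\pi_0=\pi$, then
$$q(X\circ G\le t)\le q\big(U\le\pi(X\le t)\big)=q(x^*(U)\le t).$$
Since $\log Z-\mathcal L=E_q[X\circ G-Y]$, the left side of (4) is at least the right side.

Conversely, fix $\eta>0$. For each integer $k$, the sets
$$\{z:k\eta\le x^*(U)<(k+1)\eta\}\quad\text{and}\quad\{w:k\eta\le X<(k+1)\eta\}$$
have equal mass under $\pi_0$ and $\pi$, respectively. As $\pi_0$ is nonatomic, a Borel map sends the first restricted measure to the second. These maps assemble into a $G$ with $G_\#\pi_0=\pi$ and $|X\circ G-x^*(U)|\le\eta$ almost surely. Let $\eta\to0$.

*Part 2.* Take $(q,G)$ with $G_\#\pi_0=\pi$ and finite ELBO. The maps $G^M=G\mathbf 1\{\|G\|_\infty\le M\}$ converge pointwise to $G$, and their ELBOs converge by dominated convergence. By Lusin's theorem, universal approximation and a final clipping layer, each $G^M$ is a limit in $\pi_0$-probability of ReLU networks with values in $[-M,M]^D$. Since $\log L$ is bounded and continuous on that cube, the ELBOs again converge. This proves "$\ge$".

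Now let $G_{k\#}\pi_0\to\pi$ weakly, with $\mathcal L(q_k,G_k)$ bounded below. Then $\mathrm{KL}(q_k\|\pi_0)$ is bounded, so along a subsequence the parameters of $q_k$ converge to those of some $q\in\mathcal Q$. Let $x_k^*$ be the quantile function of $X$ under $G_{k\#}\pi_0$. The Neyman–Pearson argument gives
$$\log Z-\mathcal L(q_k,G_k)\ge\int_0^1x_k^*\,e^{-y_{q_k}^*}du+\mathrm{KL}(q_k\|\pi_0).$$
Both quantile functions converge almost everywhere, $X$ is bounded below, and $\int e^{-y_{q_k}^*}du=1$. By Fatou's lemma, the lower limit is at least (4). This proves "$\le$". ∎

### C.2 Proof of Theorem 4.2

The argument applies to both settings. Propositions 2 and 3 give
$$\inf_Y\operatorname{gap}(Y)\le(1+o(1))\frac{(2r+1)!}{2}\frac{h_r^2}{v^{2r+1}}.$$
Let $Y$ be asymptotically optimal and put $P_Y=\prod_j(s-a_j)$. Since $\int P_Y^2d\tau\ge h_r\asymp v$, Proposition 1 gives the matching lower bound. It also forces $\int P_Y^2d\tau=h_r+o(v)$. By orthogonality, $\int(P_Y-P_r)^2d\tau=o(v)$, so (7) gives $\|P_Y-P_r\|\to0$. Both polynomials have bounded real zeros, so their ordered zeros differ by $o(1)$. ∎

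### C.3 Proof of Corollary 4.1

Here $1-\alpha_i\asymp1/n$ and $\sum_i\mu_i^2(1-\alpha_i)=o(D)$. Hence $v\sim D/2$, Assumption 1 holds, and $\nu/v\to2\sigma_1$ weakly. Testing (3) with $(s-1)R_{r-1}$ gives $\limsup h_r/v\le\gamma_r$.

The zeros of $P_r$ lie in $[0,1]$. If $P_r\to P$ along a subsequence, then along it
$$\int_0^1P^2\frac{s}{1-s}\,ds\le\liminf h_r/v\le\gamma_r.$$
This forces $P=(s-1)R_{r-1}$ and $h_r/v\to\gamma_r$. Apply Theorem 4.2 and the symmetry of the zeros of $R_{r-1}$. ∎

### C.4 Proof of Theorem 4.3

We first show that $\Delta_r\to\bar\Delta_r(\lambda):=\min_Y\operatorname{gap}(Y)$, with the minimum taken in the gamma setting and attained.

Dominated convergence gives $Z/c_n=\int e^{-k_n}dt\to\Gamma(\lambda+1)$, and shows that $K_n$ is tight under the posterior. For $q_n\ne\pi_0$, put $Y_n=-\log(c_n\,dq_n/d\pi_0)$. This is an $r$-form with mean $-\mathrm{KL}(q_n\|\pi_0)-\log c_n$. By (4), the best gap for $q_n$ is
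$$\log(Z/c_n)+E\big[k_n(V_{Y_n}(Y_n))-Y_n\big].\tag{8}$$

*Continuity.* Suppose the coefficients of $Y_n$ converge to those of $Y$. Then $\mathrm{KL}(q_n\|\pi_0)\to\infty$, so by (6) some node tends to $1$. After relabelling, $Y$ is admissible.

By bounded convergence $V_{Y_n}\to V_Y$ pointwise. Monotonicity makes this convergence, and that of $k_n$, locally uniform. So the integrand in (8) converges almost surely. For $0<\theta<1$, (5) gives
$$V_{Y_n}(y)\le e^{\theta y}Ee^{(1-\theta)Y_n}\le C_\theta e^{\theta y}.$$
With $\theta$ small, the upper bound on $k_n$ shows that the integrand is bounded in $L^2$. Hence (8) converges to $\operatorname{gap}(Y)$.

*Upper bound.* Given an admissible $Y$, keep the $b_j$ and replace each node equal to $1$ by $1-\eta_n$. By (6), we can choose $\eta_n\to0$ so that $EY_n=EY$. Thus $\limsup\Delta_r\le\inf_Y\operatorname{gap}(Y)<\infty$.

*Lower bound.* Take pairs $(q_n,G_n)$ whose gaps are $\Delta_r+o(1)$, and hence bounded. The inequality
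$$q(A)\log\{1/p_G(A)\}\le\mathrm{KL}(q\|p_G)+\log2$$
shows that $K_n\circ G_n$ is tight under $q_n$. By Lemma 1,
$$\log(dq_n/dp_{G_n})=K_n\circ G_n+\log(Z/c_n)-Y_n$$
is bounded in $L^1(q_n)$. Thus $Y_n$ is tight.

A tight sequence of quadratic polynomials in $\xi_1,\dots,\xi_r$ has bounded coefficients. Otherwise, normalizing would produce a nonzero polynomial that vanishes almost surely. Passing to subsequences and using continuity proves both the limit and its attainment.

*Part 1.* Take $Y=\kappa+\xi^2/2-\sqrt\lambda\,\xi$, with $e^{\kappa+1/2}=\sqrt{2\pi\lambda}\,\lambda^\lambda$. Let $\mathbb Q$ be the law of $\xi$. The measure $e^Y\mathbb Q$ has density $(2\pi)^{-1/2}e^{\kappa-\sqrt\lambda\xi}$. It pushes forward to Lebesgue measure on $(0,\infty)$ under both $V_Y(Y)$ and
$$U=(2\pi\lambda)^{-1/2}e^{\kappa-\sqrt\lambda\xi}.$$
The Neyman–Pearson argument gives $EV_Y(Y)^{1/\lambda}\le EU^{1/\lambda}=\lambda$. Therefore
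$$\operatorname{gap}(Y)\le\log\Gamma(\lambda+1)+\lambda-\lambda\log\lambda-\tfrac12\log(2\pi\lambda)<\frac1{12\lambda},$$
by the classical bound on Stirling's remainder.

*Part 2.* By Lemma 1, $\operatorname{gap}(Y)=0$ if and only if $Y$ has the law of $X$. Compactly supported measures are determined by their moments, so this requires
$$\sum_j(b_j\delta_{a_j}+\sigma_{a_j})=2\lambda\sigma_1.$$
This holds exactly when all $b_j$ vanish, $2\lambda$ nodes equal $1$, and the remaining nodes equal $0$. In that case a suitable mean gives $Y$ the law of $X$. Since the minimum is attained, the claim follows.

*Part 3.* Apply Section C.2 in the gamma setting, where $v=\lambda$ and $h_r=\lambda\gamma_r$. ∎

## D Lemmas

**Lemma 1.** *For probability measures with $\mathrm{KL}(\mathbb Q\|\mathbb P)=k<\infty$,*
$$E_{\mathbb Q}|\log(d\mathbb Q/d\mathbb P)|\le k+\sqrt{2k}.$$
*In either setting, let $\mathbb Q$ be the law of $Y$, and put $B=T(Y)-Y$ and $\mathbb P=e^{-B}\mathbb Q$. Then $\mathbb P$ is a probability measure under which $T(Y)$ has the law of $X$. Moreover, $\operatorname{gap}(Y)=\mathrm{KL}(\mathbb Q\|\mathbb P)$.*

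*Proof.* By $\log x\le x-1$, the negative part of $\log(d\mathbb Q/d\mathbb P)$ has $\mathbb Q$-mean at most the total variation distance. Pinsker's inequality gives the first claim.

The map $V_Y$ sends $e^y\mathbb Q(dy)$ to Lebesgue measure on $(0,V_Y(\infty))$. Since $V_X(\infty)=V_Y(\infty)$, the map $V_X^{-1}$ sends this measure to $e^x$ times the law of $X$. Multiplying by $e^{-T}$ proves the second claim. The third follows from $B=\log(d\mathbb Q/d\mathbb P)$. ∎

Write $H_k(u)=E(u+i\xi)^k$ for the Hermite polynomials, so that $EH_k(\xi)H_l(\xi)=k!\,\mathbf 1\{k=l\}$.

**Lemma 2.** *Let $\nu,\nu'$ live on $[0,1]$, have mass $v\to\infty$, and dominate $\sigma_c$. Suppose $X$ and $Y$ have equal cumulants up to order $2r$. Put $d=(\kappa'_{2r+1}-\kappa_{2r+1})/\{(2r+1)!\,v\}$. Uniformly for $y=\kappa_1+u\sqrt v$ with $|u|\le\log v$,*
$$T(y)-y=\epsilon\{dH_{2r+1}(u)+O(v^{-1/4})\}.$$

*Proof.* Shift both variables so that $\kappa_1=0$, and note that $|d|\le1/2$. Put $f(x)=e^{-x}V_X(x)$ and $g(x)=e^{-x}V_Y(x)$. These are the continuous densities of $X$ and $Y$ after adding an independent standard exponential variable.

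Let $\theta=u/\sqrt v$ and $\zeta=(u+it)/\sqrt v$. For $|b|\le1$, Laplace inversion gives
$$\sqrt v\,f(y+b)=\frac1{2\pi}\int_{\mathbb R} e^{\Psi(\zeta)-\zeta y}\,\frac{e^{-\zeta b}}{1-\zeta}\,dt,\tag{9}$$
and likewise for $g$. To justify inversion and bound the tails, use (5) to obtain
$$\operatorname{Re}\Psi(\zeta)-\Psi(\theta)=-\frac{t^2}{2v}\int\frac{\nu(ds)}{(1-s\theta)|1-s\zeta|^2}\le-\frac{t^2}{8v}\int\frac{\nu(ds)}{1+s^2t^2/v}.$$
Bound the last integral below once using $s\le1$ and once using $\nu\ge\sigma_c$. Averaging the two bounds shows that the right side is at most
$$-\frac{t^2}{16(1+t^2/v)}-\frac1{32}\log(1+c^2t^2/v).$$
Together with the factor $1/|1-\zeta|$, this makes (9) absolutely integrable. Since $\Psi(\theta)-\theta y=-u^2/2+o(1)$, the range $|t|>\log v$ contributes $e^{-u^2/2}O(v^{-N})$ for every $N$. The same holds for $g$.

For $|t|\le\log v$, expanding (5) gives
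$$\frac{e^{\Psi(\zeta)-\zeta y}}{1-\zeta}=e^{-(u^2+t^2)/2}\{1+O(v^{-2/5})\},\qquad e^{-\zeta b}-1=O(v^{-2/5}|b|),$$
$$e^{\Psi'(\zeta)-\Psi(\zeta)}-1=\epsilon\{d(u+it)^{2r+1}+O(v^{-2/5})\}.$$
Integrating, we obtain
$$\frac{g(y)}{f(y)}=1+\epsilon\{dH_{2r+1}(u)+O(v^{-1/3})\},\qquad \frac{f(y+b)}{f(y)}=1+O(v^{-1/3})(|b|+\epsilon).$$
Consequently,
$$\log V_X(y+b)-\log V_Y(y)=b-\epsilon dH_{2r+1}(u)+O(v^{-1/3})(|b|+\epsilon).$$
At $b=\epsilon\{dH_{2r+1}(u)\pm v^{-1/4}\}$ this has sign $\pm$ for large $v$. Monotonicity of $V_X$ completes the proof. ∎

## E Propositions

All statements refer to either setting, with $v\to\infty$.

**Proposition 1.** *If $Y$ is admissible and $\operatorname{gap}(Y)=O(\epsilon^2)$, its nodes are bounded. With $P_Y=\prod_j(s-a_j)$,*
$$\operatorname{gap}(Y)\ge\frac{(2r+1)!}{2v^{2r+1}}\Big(\int P_Y^2d\tau\Big)^2-o(\epsilon^2).$$

*Proof.* We may pass to subsequences throughout. Let $\tilde X,\tilde Y,\tilde T$ denote $X,Y,T(Y)$ after subtracting $\kappa_1$ and dividing by $\sqrt v$.

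**Step 1: weighted moments.** Lemma 1 gives $E|\tilde T-\tilde Y|=O(\epsilon/\sqrt v)$. By Pinsker's inequality, $\mathbb P$ and $\mathbb Q$ are $O(\epsilon)$ apart in total variation. Thus the characteristic functions of $\tilde X$ and $\tilde Y$ differ by $O(\epsilon)$, uniformly on $|t|\le r+1$. By (5), the former has modulus at least $e^{-t^2/2}$. Taking logarithms continuously from $t=0$ gives
$$(\Psi'-\Psi)(it/\sqrt v)=O(\epsilon),\qquad |t|\le r+1.\tag{10}$$

Put $x=s^2/v$ and $\omega=\prod_{t=1}^{r+1}(1+t^2x)$. The real parts of (10) at $t=1,\dots,r+1$ give
$$\int\frac1{1+t^2x}\,\frac{d(\nu'-\nu)}v=O(\epsilon).$$
Divide the imaginary parts by $t$ and subtract the case $t=1$. This removes the means and gives, for $t=2,\dots,r+1$,
$$\int\frac{s/\sqrt v}{(1+t^2x)(1+x)}\,\frac{d(\nu'-\nu)}v=O(\epsilon).$$
By partial fractions in $x$,
$$\int s^k\,\frac{d(\nu'-\nu)}{v\omega}=O(\epsilon v^{k/2}),\qquad0\le k\le2r-1.\tag{11}$$

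**Step 2: bounded nodes.** The right side of (11) is $o(1)$ for $k\le2r-2$ and $O(1)$ for $k=2r-1$. The positive measure $\rho=\nu'/(v\omega)$ lives on $(-\infty,1]$. Therefore both its mass and $\int|s|^{2r-1}d\rho$ are bounded. So we may assume that $\rho\to\rho_\infty$ weakly, with convergence of moments up to order $2r-2$, and that each node converges in $[-\infty,1]$.

The continuous part of $\rho$ has density at most $r|s|/v$. Hence $\rho_\infty$ is supported on the finite limits of the nodes. If some node tends to $-\infty$, a monic polynomial $R$ of degree at most $r-1$ vanishes on that support, so $\int R^2d\rho\to0$. But (11) and (7) give
$$\int R^2d\rho=v^{-1}\int R^2d\nu+o(1)\ge c,$$
a contradiction. Thus the nodes are bounded, and $\nu'$ has mass $O(v)$.

**Step 3: cumulants.** Put $d_k=(\kappa_k'-\kappa_k)/(k!\,v^{k/2}\epsilon)$. For $t$ in any compact set, Step 2 and (5) give
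$$(\Psi'-\Psi)(it/\sqrt v)=\epsilon\sum_{k=1}^{2r+1}d_k(it)^k+O(v^{-r}).$$
Since $v^{-r}=o(\epsilon)$, (10) shows that the $d_k$ are bounded. Assume that $d_k\to\bar d_k$, and put $F=\sum_k\bar d_kH_k$.

We have $E[e^{it\xi}H_k(\xi)]=(it)^ke^{-t^2/2}$, and $\tilde X$ converges in law to $\xi$. So every real finite linear combination $\varphi$ of functions $e^{its}$ satisfies
$$E\varphi(\tilde Y)-E\varphi(\tilde X)=\epsilon\{E[\varphi(\xi)F(\xi)]+o(1)\}.$$
The variational formula for relative entropy and Step 1 give
$$\operatorname{gap}(Y)\ge\epsilon E_{\mathbb Q}\varphi(\tilde T)-\log E_{\mathbb P}e^{\epsilon\varphi(\tilde T)}\ge\epsilon^2\Big\{E[\varphi(\xi)F(\xi)]-\tfrac12E\varphi(\xi)^2+o(1)\Big\}.$$
Such functions $\varphi$ are dense in Gaussian $L^2$. Hence
$$\liminf\epsilon^{-2}\operatorname{gap}(Y)\ge\tfrac12EF(\xi)^2\ge\tfrac12(2r+1)!\,\bar d_{2r+1}^{\,2}.\tag{12}$$

**Step 4: the last cumulant.** Write $P_Y^2=P_Y(1)^2+(1-s)S$. The polynomial $S$ has degree $2r-1$, bounded coefficients and leading coefficient $-1$. For $k\le2r$, Step 3 gives $\kappa_k'-\kappa_k=O(\sqrt v)$. Therefore
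$$\int P_Y^2d\tau-\int P_Y^2d\tau'=P_Y(1)^2(\kappa_1'-\kappa_1)+\frac12\int S\,d(\nu-\nu')=v\,d_{2r+1}+O(\sqrt v).$$
The first equality uses (6) in the linear setting. In the gamma setting $P_Y(1)=0$, and $P_Y^2/(1-s)$ is extended continuously to $s=1$.

The atoms of $\nu'$ contribute nothing to $\int P_Y^2d\tau'$. Each $\sigma_{a_j}$ contributes $O(1)$, because the nodes are bounded and $|s-a_j|\le1-s$ on $[0,a_j]$. Hence $d_{2r+1}=v^{-1}\int P_Y^2d\tau+o(1)$. Substitution in (12) finishes the proof. ∎

**Proposition 2.** *For large $v$ there is an admissible $Y$ with nodes in $[0,1]$ and largest node at least $c$, such that*
$$\kappa_k'=\kappa_k\quad(k\le2r),\qquad \kappa'_{2r+1}-\kappa_{2r+1}=(2r+1)!\,h_r\,(1+o(1)).$$

*Proof.* **Linear setting.** Write $\tau(f)=\int f\,d\tau$ and $I=\tau(1)\ge v/2$. Let $f$ range over polynomials of degree at most $2r$ that are nonnegative on $[0,1]$. Equivalence of norms gives $\tau(f)\ge cv\|f\|$. The bound $|f(s)-f(1)|\le C\|f\|(1-s)$ gives $\tau(f)\ge f(1)I-Cv\|f\|$. Together,
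$$c\{f(1)I+v\|f\|\}\le\tau(f)\le CI\|f\|.\tag{13}$$

Let $\eta=\eta_0v/I$, with a small constant $\eta_0$ chosen below. For $x\in[0,1-\eta]^r$, define the signed measure
$$\tau_x=\tau-\sum_j\frac{\sigma_{x_j}}{2(1-s)}.$$
Then
$$0\le\tau(f)-\tau_x(f)\le r\{f(1)\log(1/\eta)+C\|f\|\}.$$
Since $\log(1/\eta)=o(I)$, (13) yields $\tau_x(f)=(1-o(1))\tau(f)$, uniformly in $x$ and $f$.

In particular, $\tau_x$ is positive definite on polynomials of degree at most $r$. It therefore has an $r$-point Gauss rule, exact to degree $2r-1$, with positive weights $\beta_j$ and distinct ordered nodes $\hat x_j$ that depend continuously on $x$. If $\ell_j$ are the Lagrange polynomials of these nodes, (13) gives
$$\hat x_j=\frac{\tau_x(s\ell_j^2)}{\tau_x(\ell_j^2)}>0,\qquad 1-\hat x_j=\frac{\tau_x((1-s)\ell_j^2)}{\tau_x(\ell_j^2)}\ge\frac{c\,v}{I}.$$
For large $v$ this constant does not depend on $\eta_0$. Choosing $\eta_0$ below it makes $x\mapsto\hat x$ a continuous self-map of the cube. Brouwer's theorem gives a fixed point $x$.

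Set $\varrho_j^2=1-x_j$ and $m_j^2=2\beta_j$. Then $\tau-\tau'=\tau_x-\sum_j\beta_j\delta_{x_j}$ annihilates polynomials of degree at most $2r-1$. It maps $s^{2r}$ to
$$\min\{\tau_x(P^2):P\text{ monic of degree }r\}=(1-o(1))h_r.$$
The cumulant claims follow from $\kappa_1=-\tau(1)$ and $\kappa_k=k!\,\tau(s^{k-2}(1-s))$ for $k\ge2$. Finally,
$$\max_jx_j\ge\frac{\tau_x(s)}{\tau_x(1)}\ge\frac12\cdot\frac{\tau(s)}{\tau(s)+v/2}\ge c.$$

**Gamma setting.** For $x\in\{1\}\times[0,1]^{r-1}$, put $\nu_x=\nu-\sum_j\sigma_{x_j}$. Then $(1-r/(2\lambda))\nu\le\nu_x\le\nu$. Let $R$ be the monic orthogonal polynomial of degree $r-1$ for $(1-s)\nu_x$. The Gauss–Radau rule for $\nu_x$ has nodes at $1$ and at the zeros of $R$, has positive weights, and is exact to degree $2r-2$ (Gautschi, 2004).

Brouwer's theorem again gives an $x$ equal to its own node vector. Take $a_j=x_j$, let $b_j$ be the weights, and set $\kappa_1'=\kappa_1$. The first $2r$ cumulants then agree, and
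$$\frac{\kappa'_{2r+1}-\kappa_{2r+1}}{(2r+1)!}=\frac12\int(s-1)R^2\,d(\nu'-\nu)=\frac12\int(1-s)R^2\,d\nu_x=(1+O(1/\lambda))h_r.\qquad∎$$

**Proposition 3.** *The variable $Y$ of Proposition 2 satisfies*
$$\operatorname{gap}(Y)\sim\frac{(2r+1)!}{2}\frac{h_r^2}{v^{2r+1}}.$$

*Proof.* By Lemma 1, $Ee^{-B}=1$, so $\operatorname{gap}(Y)=E[e^{-B}-1+B]$. The integrand is nonnegative. Let $A=\{|\tilde Y|\le\log v\}$. By (5), all moments of $\tilde Y$ converge to those of $\xi$. Lemma 2 applies with $d\sim h_r/v$ and gives
$$E[(e^{-B}-1+B)\mathbf 1_A]=\frac{\epsilon^2}{2}\{(2r+1)!\,d^2+o(1)\},$$
which is the claimed value.

The contribution of $A^c$ is at most
$$\mathbb P(A^c)+\|B_+\|_{L^2(\mathbb Q)}\,\mathbb Q(A^c)^{1/2}.$$
Chernoff's bound gives $\mathbb Q(A^c)=O(v^{-N})$ for every $N$. The map $T$ is monotone and moves the two endpoints of $A$ by $o(1)$. Hence $\mathbb P(A^c)$ is at most the probability that $|X-\kappa_1|\ge\sqrt v\log v-1$, which is also $O(v^{-N})$. It remains to bound $\|B_+\|_2$ by a power of $v$.

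In the linear setting, let $\theta=\frac12\min_i(1-\alpha_i)\ge v^{-C}/2$. Then $\Psi(1+\theta)\le2v/\theta$ and $\|Y\|_2\le v/\theta+\sqrt v$. Markov's inequality under $\pi$ gives
$$e^y\,\mathbb Q(Y>y)\le1-V_Y(y)=1-V_X(T(y))\le e^{\Psi(1+\theta)-\theta T(y)}.$$
Thus $\theta T(y)\le2v/\theta-y-\log\mathbb Q(Y>y)$. Evaluated at $y=Y$, the last term is a standard exponential variable, so the required bound follows.

In the gamma setting, $V_Y(y)\le e^y$ gives $T(Y)\le\log\Gamma(\lambda+1)+e^{Y/\lambda}$. By (5) and $\kappa_1=\lambda\log\lambda+O(\lambda)$, we have $\|e^{Y/\lambda}\|_2=O(\lambda)$ and $\|Y\|_2=O(\lambda\log\lambda)$. The required bound follows again. ∎
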